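\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\exn}{\mathbb{E}\,}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\deq}{\stackrel{d}{=}}
\newcommand{\tp}{\overline{\pi}}

\newtheorem{theorem}{Theorem}

\begin{document}

\title{On the best possible rates of compound Poisson convergence for exceedances of stationary sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every distribution $G$ on $\N$ is known to be the limiting cluster size law for the exceedances of some stationary sequence. We ask how fast the compound Poisson limit can be approached. For the point process, the best order of the Wasserstein distance is $\exn(\zeta\wedge n)/n$, where $\zeta\sim G$. For the number of exceedances among the first $n$ terms, and $G$ with a finite mean, the best total variation error is $(\kappa+o(1))/n$, with an explicit $\kappa$ that vanishes if and only if $G$ has an atom at~$1$. If $G$ has an atom at $1$ and the limiting probabilities decay regularly (as they do for finitely supported, geometric and power laws~$G$), then for a suitable ergodic sequence this number has, for all large~$n$, exactly the limiting distribution truncated at~$n$.
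\end{abstract}

\bigskip

For a stationary real sequence $\{X_k\}$ and increasing levels $\{u_n\}$, put
\[
N_n(A):=\#\{k:\ k/n\in A,\ X_k>u_n\},\qquad S_n:=N_n((0,1]).
\]
Fix $\lambda>0$ and a distribution $G=\{g_k\}_{k\ge1}$, and let $N$ be the compound Poisson process with rate $\lambda$ and compounding law~$G$. We write
\[
\Pi:=N((0,1])=\zeta_1+\dots+\zeta_\nu,\qquad \pi_k:=\pr(\Pi=k),\qquad \tp_k:=\pr(\Pi\ge k),
\]
where $\nu$ is Poisson with mean $\lambda$, and $\zeta,\zeta_1,\zeta_2,\dots\sim G$ are i.i.d.\ and independent of~$\nu$. We say that $\{X_\bullet\}$, with its levels, {\em realizes\/} $(\lambda,G)$ if $N_n$ converges in distribution to~$N$.

Under mild mixing conditions, all limits of $N_n$ are compound Poisson~\cite{HHL}, and Borovkov and Novak~\cite{BN} showed that every $G$ occurs. When $\exn\zeta=\infty$, their construction cuts the clusters off at a size of about $\log n$. The literature on rates gives upper bounds for a given sequence (see~\cite{BNX,No}). For an i.i.d.\ sequence with $\pr(X_0>u_n)=\lambda/n$, the total variation error for $S_n$ is of exact order~$1/n$~\cite{BH}. This note is about the extremal problem that the existence theorem of~\cite{BN} raises, which does not seem to have been considered: {\em Among all stationary sequences realizing a given pair $(\lambda,G)$, how fast does the fastest one converge?}

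We measure the error in two ways. The first is $\Delta_n:=\sup_A|\pr(S_n\in A)-\pr(\Pi\in A)|$. For the second, let the distance between two finite point configurations on $(0,1]$ be $1$ if they have different numbers of points (counted with multiplicity), and the average displacement in an optimal matching otherwise. Let $W_n$ be the infimum of the expected distance over all couplings of $N_n$ and~$N$. This is the Wasserstein metric of~\cite{BB}, and $\Delta_n\le W_n$. For $W_n$ the answer is simple.

\begin{theorem}
Let $\lambda$ and $G$ be arbitrary, and put $e_n:=\exn(\zeta\wedge n)/n$. One always has $W_n\ge\frac14\lambda e^{-\lambda}e_n$. There is an ergodic sequence realizing $(\lambda,G)$ with $W_n\le(4\lambda+\lambda^2)e_n$ for all~$n$.
\end{theorem}

Our main results concern $\Delta_n$, which can be far smaller. Since $S_n\le n$, one always has $\Delta_n\ge\pr(\Pi>n)$. It turns out that this bound can be attained.

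\begin{theorem}
Let $\lambda>0$ and $g_1>0$, and suppose that, for some $\gamma>1$,
\begin{equation}
k^\gamma\pi_k\ \mbox{ is non-increasing for all large }k.
\label{REG}
\end{equation}
Then there is an ergodic sequence realizing $(\lambda,G)$ such that, for all large~$n$,
\[
S_n\deq\Pi\wedge n,\qquad\mbox{and hence}\qquad\Delta_n=\pr(\Pi>n).
\]
\end{theorem}

Thus each of the $n$ order statistics of $X_1,\dots,X_n$ exceeds $u_n$ with exactly its limiting probability. In the Poisson case $g_1=1$, the error is asymptotic to $e^{-\lambda}\lambda^{n+1}/(n+1)!$. Condition~\eqref{REG} allows $\exn\zeta=\infty$; see Remark~1.

When $g_1=0$ there is an obstruction. The count in a sliding window moves by unit steps, so it has to pass through the integers that are not sums of possible cluster sizes. Set
\[
\kappa:=2\lambda\sum_{k\ge1:\ \pi_k=0}\pr(\Pi<k<\Pi+\zeta),
\]
with $\zeta$ independent of~$\Pi$. Then $\kappa=0$ if $g_1>0$, and $\kappa\ge2\lambda e^{-\lambda}$ if $g_1=0$. For laws with a finite mean this is the only obstruction of order $1/n$, and no regularity is needed.

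\begin{theorem}
Every sequence realizing $(\lambda,G)$ satisfies $\liminf n\Delta_n\ge\kappa$. If $\exn\zeta<\infty$, there is an ergodic sequence realizing $(\lambda,G)$ with $n\Delta_n\to\kappa$.
\end{theorem}

For a single $n$, the relation $S_n\deq\Pi\wedge n$ is easily arranged with an $n$-periodic sequence. The difficulty is that one sequence has to serve all~$n$, so that the sets of exceedance times are nested, and that $N_n$ must still converge to~$N$.

\medskip
{\em Proof of Theorem 1.} With probability $\lambda e^{-\lambda}g_k$, the process $N$ has a single atom in $(0,1]$, of multiplicity~$k$, at a uniformly distributed point~$x$. If $k>n$, its distance from $N_n$ is~$1$. If $k\le n$, the distance is at least the average distance from $x$ to the $k$ nearest points of $\Z/n$, which has mean $k/(4n)$. This gives the lower bound.

All our sequences will be derived from the following moving maxima model. Let $p_i(y)$, $y\ge1$, be continuous non-increasing functions tending to zero, with $\sum_i ip_i(1)<\infty$. Take a Poisson process on $\Z\times\N\times[1,\infty)$ with mean number $p_i(y)$ of points in $\{s\}\times\{i\}\times[y,\infty)$. We call its point $(s,i,y)$ a {\em cluster\/} of size $i$ and height~$y$, starting at $s$ and covering the sites $s,\dots,s+i-1$. Let $Y_t$ be the largest height of a cluster covering~$t$ (zero if there is none), and put
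\begin{equation}
X_t:=\lfloor Y_t\rfloor+U_t,\qquad u_n:=n,
\label{XY}
\end{equation}
with independent $U_t$ uniform on $(0,1)$. Then $X_t>u_n$ iff $Y_t\ge n$.

Now choose $p_i(y):=\lambda g_i/(y\vee i)$, so that $\sum_i ip_i(n)=\lambda e_n$. The sequence is ergodic, being a factor of an i.i.d.\ one. Consider only the clusters of height at least~$n$. Couple them with $N$ so that an atom at $x$ of multiplicity $i\le n$ corresponds to a cluster of size $i$ starting at $\lceil nx\rceil$. There are three bad events:
\begin{itemize}
\item $N$ has an atom of multiplicity greater than $n$ in $(0,1]$;
\item a cluster covers $0$ or $n+1$;
\item a cluster starts at a site of $[1,n]$ covered by another cluster.
\end{itemize}
Their probabilities are at most $\lambda e_n$, $2\lambda e_n$ and $\lambda^2e_n$, respectively. Outside them, the points can be matched with displacements at most $\sum_{a\le\nu}(\zeta_a\wedge n)/n$, which has mean $\lambda e_n$. This proves the upper bound. The same coupling on any bounded interval shows that $N_n$ converges to~$N$. \hfill$\square$

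\medskip
Theorems 2 and 3 rest on one construction. We first build a sequence for which the tail probabilities of the count fall slightly short of their targets, the deficits changing slowly with~$n$. We then make up the deficits by planting isolated blocks of exceedances in stretches cleared for the purpose. Isolation makes the law of $S_n$ an explicit affine function of the rates of the blocks, and the slow change of the deficits allows the blocks to be nested.

Assume that $\exn\zeta^\alpha<\infty$ for some $\alpha\in(0,1/2)$. Let $\beta\in(0,\alpha^2/80]$ be a small number, to be fixed in Step~3, and put $K:=n^{\alpha/10}\le n^{1/20}$. The letter $C$ denotes constants depending only on $\lambda$, $G$ and~$\alpha$, while constants in $O(\cdot)$ may also depend on~$\beta$. All estimates are for large $n$ and are uniform in the remaining variables.

\medskip
{\em Step 1: the clusters.} Use the above model with
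\[
p_i(y):=\frac{\lambda g_i\chi_i(y)}{y}=\frac{\lambda g_i}{(y^\beta+\beta^2i^\alpha)^{1/\beta}},\qquad
\chi_i(y):=(1+\beta^2i^\alpha y^{-\beta})^{-1/\beta}.
\]
Note that $p_i(y)$ is non-increasing and $yp_i(y)$ is non-decreasing. Introduce the following functions of $\zeta_1,\dots,\zeta_\nu$:
\[
V_y:=\prod_{a\le\nu}\chi_{\zeta_a}(y),\qquad D:=1-V_n+n^{-\beta},\qquad H:=V_n\prod_{a\le\nu}(1+\zeta_a/n).
\]
Since $(1+i/n)^\alpha\le1+\beta^2i^\alpha n^{-\beta}$, we have
\[
(1+i/n)\chi_i(n)\le(1+\beta^2i^\alpha n^{-\beta})^{1/\alpha-1/\beta}\le1.
\]
As $\sum_a\zeta_a^\alpha\ge\Pi^\alpha$ and $K^\alpha\ge n^{8\beta}$, it follows that $H\le1$, and that $H=O(n^{-6})$ on $\{\Pi\ge K\}$.

Let $\Gamma$ be the total size of the clusters of height at least $n$ that meet $[1,n+1]$. The mean number of such clusters of size $i$ is $(n+i)p_i(n)\le\lambda g_i$, and $\pr(\Gamma=k)\le e^\lambda\exn(H;\Pi=k)$. Therefore
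\begin{equation}
\pr(\Gamma\ge k)\le e^\lambda\tp_k\quad(k\ge1),\qquad \pr(\Gamma\ge k)=O(n^{-6})\,\tp_k\quad(k\ge K).
\label{BIG}
\end{equation}

Let $Z(w,y)$ be the number of sites in $[1,w]$ covered by clusters of height at least~$y$. Put
\[
\ell(w,y):=(w/y)^\nu\,V_y\exp\Bigl\{\lambda-w\sum_ip_i(y)\Bigr\},
\]
so that $\exn(\ell(w,y);\Pi=k)$ is the probability that the clusters of height at least $y$ starting in $[1,w]$ have total size~$k$. For the rest of this step, $w,w'\in\{n,n+1\}$ and $y,y'\ge n$. Then $\ell(w,y)\le e^\lambda H$. Call the pairs $(w,y)$ and $(w',y')$ {\em adjacent\/} if $|\log(y/y')|\le1/n$. For adjacent pairs,
\begin{equation}
|\ell(w',y')/\ell(w,y)-1|\le C\nu/n\quad\mbox{on }\{1\le\Pi<K\}.
\label{ADJ}
\end{equation}
We claim that, for $1\le k<K$,
\begin{equation}
\pr(Z(w,y)\ge k)=\exn(\ell(w,y);\Pi\ge k)+r_k(w,y)\,\tp_k,
\label{EXP}
\end{equation}
where $r_k=O(K^2/n)$, and the values of $r_k$ at adjacent pairs differ by $O(K^3/n^2)$.

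Let $Q_w$ be the number of ways to place intervals of lengths $\zeta_1,\dots,\zeta_\nu$ so that each meets $[1,w]$ and together they cover at least $k$ of its sites. Thus $Q_w=0$ if $\Pi<k$. Summing over the configurations of the Poisson process and using~\eqref{BIG}, we get
\[
\pr(Z(w,y)\ge k)=\exn\bigl(\ell(w,y)\,e^{-\varepsilon(y)}\,Q_w/w^\nu;\ k\le\Pi<K\bigr)+O(n^{-6})\,\tp_k,
\]
where $\varepsilon(y):=\sum_i(i-1)p_i(y)$. Splitting this sum at $K$ and using $p_i(y)=O(g_ii^{-\alpha/\beta})$ gives $\varepsilon(y)=O(K/n)$. Its values at adjacent pairs therefore differ by $O(K/n^2)$.

To evaluate $Q_w$ when $\Pi<K$, split the covered part of $[1,w]$ into maximal runs. The {\em pattern\/} of a placement records the order of the runs, which of them contain an endpoint of $[1,w]$, and the position of each interval relative to its run. The set of patterns is the same for both values of~$w$. A pattern with $b$ covered sites and $l$ interior runs comes from $\binom{w-b-1}{l}$ placements. The patterns with $l=\nu$ contribute
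\[
\prod_{a=1}^\nu\Bigl(1-\frac{\Pi+a}{w}\Bigr)=1-O(K^2/n)
\]
to $Q_w/w^\nu$, and this product changes by $O(K^2/n^2)$ with~$w$. The total number of placements meeting $[1,w]$ is $\prod_a(w+\zeta_a-1)=w^\nu(1+O(K/n))$. So the other patterns contribute $O(K^2/n)$ in all, and each of their contributions changes with $w$ by a factor $1+O(K/n)$. Together with \eqref{ADJ} and the bound $\ell\le e^\lambda H$, this proves the claim.

We need two further estimates. Let $J$ be the event that the clusters of height at least $n$ meeting $[1,n]$ fail to be disjoint subsets of $[1,n]$. This can only happen for patterns with $l<\nu$, so
\begin{equation}
\pr(J,\ Z(n,n)\ge k)=O(K^2/n)\,\tp_k,\qquad1\le k<K.
\label{IRR}
\end{equation}
Next, $Z(n+1,n)$ dominates both $Z(n,n)$ and $Z(n+1,n+1)$. Hence, by \eqref{ADJ} and~\eqref{EXP}, for $1\le k<K$,
\begin{align}
\pr\bigl(&\mbox{exactly one of }Z(n,n),\ Z(n+1,n+1)\mbox{ is}\ge k\bigr)\notag\\
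&\le\frac Cn\,\exn(\nu V_n;\Pi\ge k)+O(K^3/n^2)\,\tp_k
\le\frac{Cn^\beta}{\beta n}\,\exn(D;\Pi\ge k).
\label{CROSS}
\end{align}
The last step uses $\log(1/V_n)\ge\nu\beta n^{-\beta}/2$ and $V_n\log(1/V_n)\le1-V_n$.

\medskip
{\em Step 2: creating a deficit.} Let $\{R_s\}$ be an independent stationary regenerative process with level-dependent cycle lengths, as in~\cite{Sm,BN}. The levels of its cycles are i.i.d.\ with density proportional to $r^{-1-\beta}/\lceil r^3\rceil$, $r>1$, and it stays at level $r$ for $\lceil r^3\rceil$ steps. Then $\pr(R_0>r)=r^{-\beta}$ and $\pr(R_0\vee n\ne R_1\vee n)\le2n^{-3}$. So $R_s\vee n$ is constant on $[-n,n+1]$ with probability $1-O(n^{-2})$.

Delete every cluster $(s,i,y)$ with $y<R_s$. Let $S'_w$ be the number of sites in $[1,w]$ covered by the remaining clusters of height at least~$w$. If $R_s\vee n$ is constant on $[-n,n+1]$ and $\Gamma<K$, then $S'_w=Z(w,w\vee R_0)$ for $w\in\{n,n+1\}$. Both variables are always at most $\Gamma$, which is independent of $\{R_\bullet\}$. So \eqref{BIG} and \eqref{EXP} give, for $1\le k<K$,
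\begin{equation}
\pr(S'_w\ge k)=\exn(L_w;\Pi\ge k)+r'_k(w)\,\tp_k,
\label{EXP2}
\end{equation}
where $r'_k(n)=O(K^2/n)$, $r'_k(n+1)-r'_k(n)=O(K^3/n^2)$ and
\[
L_w:=(1-w^{-\beta})\,\ell(w,w)+w^{-\beta}\int_0^1\ell(w,w/x)\,\beta x^{\beta-1}dx.
\]

Put $\psi(y):=\exn(1-\chi_\zeta(y))\le\beta y^{-\beta}\exn\zeta^\alpha$. For $\nu\ge1$ and $0<x\le1$,
\[
\ell(w,w/x)=x^\nu V_{w/x}\exp\{\lambda-\lambda x+\lambda x\psi(w/x)\}\le xe^\lambda.
\]
Hence $0\le L_n-(1-n^{-\beta})V_n\le C\beta n^{-\beta}$, while $D/2\le1-(1-n^{-\beta})V_n\le D$. Further, the inequality $z/(1+z)\le\log(1+z)$ gives $0\le y\,(\log\chi_i)'(y)\le\beta\log(1/\chi_i(y))$. Therefore $0\le y\,dV_y/dy\le\beta(1-V_y)$ and $|y\psi'(y)|\le\beta\psi(y)$. Differentiating $L_w$ in~$w$, we conclude that, for small $\beta$, on $\{\Pi\ge1\}$,
\begin{equation}
D/3\le1-L_n\le D,\qquad|L_{n+1}-L_n|\le C\beta D/n.
\label{DEF}
\end{equation}

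\medskip
{\em Step 3: making room.} We shall clear short stretches at places where high clusters happen to be absent already. For $v>0$ put
\[
h=h(v):=(3/v)^{1/(1+\beta)},\qquad\rho=\rho(v):=\beta^3h(v),
\]
and note that $\int_{h(v)>x}h(v)\,dv\le4x^{-\beta}/\beta$. Let $q:=\frac12\exp(-4\lambda\beta^{-3})$. Take an independent Poisson process of {\em candidates\/} $(t,v)\in\Z\times(0,v_0)$, with intensity $q^{-1}dv$ at each site. A candidate has {\em territory\/} $[t-2h,t+2h]$ and {\em core\/} $[t-2\rho,t+2\rho]$. It is {\em eligible\/} if
\begin{itemize}
\item[(i)] its territory meets that of no candidate with a larger~$h$ (a hard-core rule of Mat\'ern's type~\cite{Ma}), and
\item[(ii)] none of the original clusters of height at least $\rho$ meets its territory.
\end{itemize}
For a candidate placed at $(t,v)$ these events are independent. As $v\to0$, the first has probability $1-O(h^{-\beta})$, and the second has probability at least $\exp\{-\sum_i(4h+i)p_i(\rho)\}\ge2q-o(1)$. So for small $v_0$ the probability $a(v)$ of eligibility is at least~$q$. Using independent coins, accept an eligible candidate with probability $q/a(v)$, and call the accepted candidates {\em clearings}. They have disjoint territories, and their intensity at each site is exactly~$dv$.

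Delete all clusters meeting the core of a clearing. Let $\{\hat Y_t\}$ be the moving maxima of the clusters surviving Steps 2 and~3, and put
\[
\hat S_n:=\#\{1\le t\le n:\ \hat Y_t\ge n\},\qquad d_k(n):=\tp_k-\pr(\hat S_n\ge k).
\]
We shall show that, if $\beta$ is small enough, then for all $k\ge1$
\begin{equation}
\tfrac14n^{-\beta}\tp_k\le d_k(n)\le2n^{-\beta},\qquad|d_k(n+1)-d_k(n)|\le\frac{d_k(n)}{2n},
\label{MAIN}
\end{equation}
\begin{equation}
\pr(\hat S_n=k,\ J^c)\le\bigl(1-\tfrac14n^{-\beta}\bigr)\pi_k.
\label{POINT}
\end{equation}

Call a clearing {\em near\/} if $\rho>n$ and its core meets $[-n,2n+1]$. Its territory then contains the site~$1$, so there is at most one near clearing. The probability that there is one is at most
\begin{equation}
\int_{\rho(v)>n}8\rho(v)\,dv\le32\beta^2n^{-\beta}.
\label{NEAR}
\end{equation}
By (ii), a clearing deletes only clusters of height less than its~$\rho$. So on $\{\Gamma<K\}$ only a near clearing can affect $\hat S_n$ or $\hat S_{n+1}$, and on $J^c$ only a near clearing can affect~$\hat S_n$.

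Condition on $\{R_\bullet\}$, on the candidates and the coins, and on a given candidate being the near clearing. As far as the clusters are concerned, the last condition only says that a certain set contains none of them. They thus remain Poisson, with the original mean measure restricted to a subset. The same is true after the deletions of Step~2, and again after deleting the clusters that meet this candidate's core. The mean number of clusters counted in $\Gamma$ is at most~$\lambda$. So, under any such restriction, their law has density at most $e^\lambda$ with respect to the original one.

Let $k<K$. Combining this observation with \eqref{NEAR}, \eqref{BIG} and~\eqref{CROSS}, we see that $f(w):=\pr(S'_w\ge k)-\pr(\hat S_w\ge k)$ satisfies
\[
0\le f(n)\le C\beta^2n^{-\beta}\tp_k,\qquad|f(n+1)-f(n)|\le\frac{C\beta}n\,\exn(D;\Pi\ge k).
\]
As $D\ge n^{-\beta}$, relations \eqref{EXP2} and \eqref{DEF} now give, for small~$\beta$,
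\[
\frac14\le\frac{d_k(n)}{\exn(D;\Pi\ge k)}\le\frac32,\qquad|d_k(n+1)-d_k(n)|\le\frac{C\beta}n\,\exn(D;\Pi\ge k).
\]
Since $\exn D\le n^{-\beta}+\lambda\psi(n)\le(1+C\beta)n^{-\beta}$, this proves \eqref{MAIN} for $k<K$. For $k\ge K$, it follows from \eqref{BIG} and the bound $\tp_k\le CK^{-\alpha}$.

On $J^c$, and in the absence of a near clearing, $\hat S_n$ equals the total size $I$ of the clusters of height at least $n$ that start in $[1,n]$ and survive Step~2. Under any restriction of the mean measure, such a total equals $k$ with probability at most $e^\lambda\pi_k$. Hence $\pr(I=k)\le\exn(L_n;\Pi=k)+O(n^{-2})\pi_k$, and
\[
\pr(\hat S_n=k,\ J^c)\le\pr(I=k)+32\beta^2n^{-\beta}e^\lambda\pi_k.
\]
By \eqref{DEF}, this gives \eqref{POINT} for small $\beta$. We now fix~$\beta$.

\medskip
{\em Step 4: planting the blocks.} Call an array $B_j(n)\ge0$, defined for $j\ge1$ and all large $n$, {\em admissible\/} if it is non-increasing in both $j$ and $n$, and
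\[
B_1(n)\le3n^{-1-\beta},\qquad B_j(n)=O(j^{-1-\alpha}).
\]
Given such an array, put $k_n(v):=\#\{j:\ B_j(n)>v\}$. If $k_n(v)>0$, then $n<h(v)$. Moreover, $k_n(v)=O(v^{-1/(1+\alpha)})=o(h(v))$ as $v\to0$. So there is an $n_0$ such that $B_1(n)<v_0$ and $k_n(v)\le\rho(v)$ for all $n\ge n_0$ and $v>0$.

For each clearing $(t,v)$ and each $1\le j\le k_{n_0}(v)$, set
\[
Y_{t+j}:=\max\{n\ge n_0:\ B_j(n)>v\}.
\]
At all other sites set $Y_s:=\hat Y_s$, and define $\{X_\bullet\}$ and $\{u_n\}$ by~\eqref{XY}. This sequence is stationary and ergodic, being a factor of the product of $\{R_\bullet\}$ and an i.i.d.\ sequence.

At level $n\ge n_0$, the clearing contributes the block of exceedances $t+1,\dots,t+k_n(v)$. Take a window of $n$ consecutive sites meeting this block. It lies in the territory, so it meets no other block. If $n\le\rho$, it lies in the core, where $\hat Y=0$. If $n>\rho$, then $\hat Y<\rho<n$ on it by~(ii). In either case the window contains no exceedances outside the block.

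For $j\le k\wedge n$, exactly $n+k-2j+1$ windows contain at least $j$ sites of a block of length~$k$. The set $\{v:\ k_n(v)\ge j\}$ has measure $B_j(n)$. Therefore
\begin{equation}
\pr(S_n\ge j)=\pr(\hat S_n\ge j)+(n-j+1)B_j(n)+\sum_{i>j}B_i(n),\qquad1\le j\le n.
\label{LIN}
\end{equation}

Finally, $\{X_\bullet\}$ realizes $(\lambda,G)$. Indeed, by \eqref{BIG}, \eqref{NEAR} and \eqref{LIN}, and since $\pr(R_0>n)\to0$, the probability that Steps 2--4 change the exceedances of $u_n$ in $[1,n]$ tends to zero. By stationarity, the same holds for $[0,tn]$ with any fixed~$t$. For the model of Step~1, convergence to $N$ follows from \eqref{BIG}, \eqref{IRR} and the relation $np_i(n)\uparrow\lambda g_i$.

\medskip
{\em Proof of Theorem 2.} We may assume that $\gamma<2$, and we take $\alpha:=(\gamma-1)/2$. All the $\pi_k$ are positive, so \eqref{REG} gives $\pi_i\le C(j/i)^\gamma\pi_j$ for $i\ge j\ge1$. In particular $\exn\zeta^\alpha<\infty$, because $\lambda e^{-\lambda}g_k\le\pi_k$. Also,
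\begin{equation}
\tp_j\le Cj\pi_j,\qquad\sum_{i=j}^n\tp_i\le Cj^2n^{1-2\alpha}\pi_j,\qquad\pi_j-\pi_{j+1}\ge\frac{\pi_j}{j+1},
\label{RAA}
\end{equation}
the last inequality holding for large~$j$. Put $T_j(n):=(n-j+1)^{-1}\sum_{i=j}^nd_i(n)$ and
\[
B_j(n):=\left\{\begin{array}{ll}
T_j(n)-T_{j+1}(n),&j<n,\\[1mm]
\frac12\pi_{\lfloor(j+n)/2\rfloor}-\mathbf{1}\{j=n+1\}\,\pr(\hat S_n=n),&j\ge n.
\end{array}\right.
\]
Then $\sum_{i\ge n}B_i(n)=d_n(n)=T_n(n)$, and so $\sum_{i\ge j}B_i(n)=T_j(n)$ for $j\le n$. Hence
\begin{equation}
(n-j+1)B_j(n)+\sum_{i>j}B_i(n)=d_j(n),\qquad1\le j\le n.
\label{SOL}
\end{equation}
If the array is admissible, then \eqref{LIN} and \eqref{SOL} give $\pr(S_n\ge j)=\tp_j$ for $1\le j\le n$, which is the assertion of the theorem.

Taking differences in \eqref{SOL}, we get, for $j<n$,
\begin{equation}
(n-j+1)\bigl(B_j(n)-B_{j+1}(n)\bigr)=\pi_j-\pr(\hat S_n=j)-2B_{j+1}(n).
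\label{DIF}
\end{equation}
We now check that
\begin{equation}
B_j(n)\ge B_{j+1}(n),\qquad B_j(n)\ge B_j(n+1),
\label{MON}
\end{equation}
considering three ranges of~$j$. Write $m:=n-j$.

First let $j<K$. By \eqref{POINT}, \eqref{IRR} and \eqref{RAA}, we have $\pi_j-\pr(\hat S_n=j)\ge n^{-\beta}\pi_j/5$. On the other hand, $B_{j+1}(n)\le\tp_j/m=O(K/n)\pi_j$ by~\eqref{SOL}. So \eqref{DIF} gives the first inequality. For the second, write
\[
B_j(n)=\frac{d_j(n)}{m+1}-\frac{A(n)}{m(m+1)},\qquad A(n):=\sum_{i=j+1}^nd_i(n).
\]
When $n$ increases by one, \eqref{MAIN} shows that the first fraction decreases by at least $d_j(n)/(3n^2)\ge n^{-2-\beta}\pi_j/12$. By \eqref{MAIN} and \eqref{RAA},
\[
\frac{A(n)}n+|A(n+1)-A(n)|\le\frac Cn\sum_{i=j}^n\tp_i=O(K^2n^{-2\alpha})\,\pi_j.
\]
So the second fraction changes by $O(n^{-2-\alpha})\pi_j$, which is negligible in comparison.

Next let $K\le j<n$. Denote by $B^\circ$ the array obtained when all the $\hat S_n$ are replaced by zero. By \eqref{BIG} and \eqref{RAA}, the three entries in \eqref{MON} differ from those of $B^\circ$ by $O(n^{-5})\pi_j$. We have
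\[
B^\circ_j(n)=\sum_{t=0}^m\frac{m-t}{m(m+1)}\,\pi_{j+t},
\]
and the weights sum to $1/2$. Hence $2B^\circ_{j+1}(n)\le\pi_{j+1}$, which also holds when $j+1=n$. By \eqref{DIF} for $B^\circ$, and \eqref{RAA},
\[
B^\circ_j(n)-B^\circ_{j+1}(n)\ge\frac{\pi_j-\pi_{j+1}}{m+1}\ge\frac{\pi_j}{n^2}.
\]
Pairing the terms $t$ and $m-t$, we also get
\[
B^\circ_j(n)-B^\circ_j(n+1)=\sum_{t=0}^m\frac{(m-2t)\,\pi_{j+t}}{m(m+1)(m+2)}\ge\frac{\pi_j-\pi_n}{(m+1)(m+2)}\ge\frac{\pi_j}{n^3}.
\]
Both margins exceed the errors, so \eqref{MON} holds.

Finally, let $j\ge n$. For $j=n$, note that $B_n(n)=\pi_n/2$, while $B_{n+1}(n)$ and $B_n(n+1)=\frac12(\pi_n-\pr(\hat S_{n+1}=n))$ are no larger. For $j=n+1$, by \eqref{BIG} and~\eqref{RAA},
\[
B_{n+1}(n)=\bigl(\tfrac12-O(n^{-5})\bigr)\pi_n\ge\tfrac12\pi_{n+1}=B_{n+2}(n)=B_{n+1}(n+1).
\]
For $j\ge n+2$, \eqref{MON} follows because $\pi_k$ is eventually decreasing.

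So the array is monotone, and hence non-negative. By \eqref{SOL} and \eqref{MAIN}, $B_1(n)\le2n^{-1-\beta}$. By \eqref{DIF} and \eqref{MON}, $B_{j+1}(n)\le\pi_j/2$ for $j<n$. With the definition for $j\ge n$, this gives $B_j(n)\le Cj^{-\gamma}$. The array is admissible, and Theorem~2 is proved. \hfill$\square$

\medskip
{\em Proof of Theorem 3.} Take any sequence realizing $(\lambda,G)$, and let $\xi_s$ be the number of exceedances of $u_n$ in $(s,s+n]$. Then $\xi_s\deq S_n$ and $|\xi_{s+1}-\xi_s|\le1$. So, for $t>0$,
\[
\pr\bigl(k\mbox{ lies strictly between }\xi_0\mbox{ and }\xi_{\lfloor nt\rfloor}\bigr)\le nt\,\pr(S_n=k).
\]
As $n\to\infty$, the left-hand side tends to the corresponding probability for $N((0,1])$ and $N((t,1+t])$. That probability is $2\lambda t\,\pr(\Pi<k<\Pi+\zeta)+o(t)$ as $t\to0$. Hence
\begin{equation}
\liminf_{n\to\infty}n\,\pr(S_n=k)\ge2\lambda\,\pr(\Pi<k<\Pi+\zeta).
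\label{LOW}
\end{equation}
Summing over the $k$ with $\pi_k=0$ and using Fatou's lemma, we get the first assertion.

Now let $\exn\zeta<\infty$, and use the construction with $\alpha=1/4$. Overlapping clusters can produce impossible counts, so we delete, in addition, every cluster that overlaps a higher one. Let $\tilde S_n$ be the count before planting. It equals $\hat S_n$ on~$J^c$. The extra deletions preserve the isolation of the blocks, so Step~4 applies with $\tilde S_n$ in place of~$\hat S_n$.

We first show that the measures
\begin{equation}
n\,\pr\bigl(J,\ (\hat S_n,\tilde S_n)\in\cdot\,\bigr)
\label{FIRST}
\end{equation}
converge in total variation to a finite measure. Consider the clusters of height at least~$n$. The event $J$ means that there is a {\em defect}: either a cluster meets $[1,n]$ without being contained in it, or two clusters inside $[1,n]$ overlap. The mean number of defects of the first kind with size $i$ is at most $2\lambda ig_i/n$. For the second kind, with sizes $i$ and $i'$, it is at most $\lambda^2(i+i')g_ig_{i'}/n$. These bounds are summable. So, by the Mecke formula and dominated convergence, we can treat each shape of defect separately. Here the shape consists of the sizes and of the position relative to an endpoint of the window (first kind) or to the other cluster (second kind).

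For each shape, $n$ times the mean number of defects converges. Insert a defect of this shape into the cluster process; this cannot create a clearing. With probability tending to one, there is no other defect, no further cluster overlaps the inserted ones, and Steps 2 and~3 delete no cluster meeting $[1,n]$. The other clusters in $[1,n]$ have total size converging in law to~$\Pi$. In a defect of the second kind, each cluster is the higher one with probability tending to $1/2$, because $p_i(ny)/p_i(n)\to1/y$. So the law of $(\hat S_n,\tilde S_n)$ converges for each shape, which proves the convergence of~\eqref{FIRST}.

Suppose that $\pi_j=0$. Then $\tilde S_n=j$ requires $J$, and in the limit only defects of the first kind contribute. Thus
\[
n\,\pr(\tilde S_n=j)\to2\lambda\sum_{l=1}^j\pr(\zeta>l)\,\pi_{j-l}=2\lambda\,\pr(\Pi<j<\Pi+\zeta).
\]
If $\pi_j>0$, then $\pr(\tilde S_n=j)\le\pi_j$ for large $n$, by \eqref{POINT} and because $\pr(J)=O(1/n)$. In all cases, $\pr(\tilde S_n=j)-\pi_j\le\pr(J,\ \tilde S_n=j)$. Since the measures \eqref{FIRST} are tight, it follows that
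\begin{equation}
n\sum_{j\ge1}\bigl(\pr(\tilde S_n=j)-\pi_j\bigr)_+\to\kappa.
\label{KAP}
\end{equation}

The convergence of \eqref{FIRST} also shows that $n\bigl(\pr(\tilde S_n=j)-\pr(\hat S_n=j)\bigr)$, $j\ge1$, converges in $\ell^1$ to some sequence $\{c_j\}$. Put
\[
c_j(n):=\mbox{sign}(c_j)\min\Bigl\{\frac{|c_j|}n,\ \frac{2^{-j}n^{-\beta}\tp_j}{100}\Bigr\},\qquad
\tilde d_j(n):=d_j(n)-\sum_{i\ge j}c_i(n).
\]
Then $\{nc_j(n)\}$ also converges to $\{c_j\}$ in $\ell^1$. Therefore
\begin{equation}
\sum_{j\ge1}\bigl|\tilde d_j(n)-\tilde d_{j+1}(n)-\pi_j+\pr(\tilde S_n=j)\bigr|=o(1/n).
\label{APP}
\end{equation}
By \eqref{MAIN}, we have $\sum_{i\ge j}|c_i(n)|\le d_j(n)/25$. Also $|c_i(n+1)-c_i(n)|\le|c_i(n)|/n$. Using \eqref{MAIN} again, we see that $\tilde d_j(n)/n$ is non-increasing in $n$, and that $0\le\tilde d_j(n)\le\min\{2\tp_j,\,3n^{-\beta}\}$. As $\tp_j\le C/j$, the array
\[
B_j(n):=\min\Bigl\{\frac1n\sup_{i\ge j}\tilde d_i(n),\ \frac{2\tp_j}j\Bigr\}
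\]
is admissible. By dominated convergence, $\sum_jB_j(n)=o(1/n)$.

Plant this array. For $j\le n$ the minimum is given by its first term, so
\[
nB_1(n)\ge\tilde d_1(n),\qquad n\bigl(B_j(n)-B_{j+1}(n)\bigr)\le\bigl(\tilde d_j(n)-\tilde d_{j+1}(n)\bigr)_+\quad(j<n).
\]
Hence \eqref{LIN} and \eqref{APP} give
\begin{align*}
\pr(S_n=0)&\le\pr(\tilde S_n=0)-\tilde d_1(n)=\pi_0+o(1/n),\\
\pr(S_n=j)&\le\pr(\tilde S_n=j)+\bigl(\tilde d_j(n)-\tilde d_{j+1}(n)\bigr)_++2B_{j+1}(n),\quad1\le j<n,\\
\pr(S_n=n)&=\pr(\tilde S_n=n)+o(1/n).
\end{align*}
Using \eqref{APP} once more, we obtain
\[
\Delta_n=\sum_{j=0}^n\bigl(\pr(S_n=j)-\pi_j\bigr)_+\le\sum_{j\ge1}\bigl(\pr(\tilde S_n=j)-\pi_j\bigr)_++o(1/n).
\]
By \eqref{KAP}, $\limsup n\Delta_n\le\kappa$. Theorem~3 is proved. \hfill$\square$

\medskip\noindent{\bf Remark~1} Let $g_1>0$. Then \eqref{REG} holds for every $\lambda$ in each of the following cases: (a)~$G$ has finite support; (b)~$G$ is geometric; (c)~$g_{k+1}/g_k=1-(\sigma+o(1))/k$ for some $\sigma>1$.

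In cases (a) and (b), the generating function of $\{\pi_k\}$ is admissible in the sense of Hayman~\cite{Ha}. For such functions $\pi_k/\pi_{k+1}$ tends to the radius of convergence, which here exceeds~$1$.

In case (c), $\{g_k\}$ is regularly varying, so $\pi_k\sim\lambda g_k$ by the theorem of Chover, Ney and Wainger~\cite{CNW}. The recursion $k\pi_k=\lambda\sum_iig_i\pi_{k-i}$ gives
\[
(k+1)\pi_{k+1}-k\pi_k=\sum_{i=0}^ks_i\pi_{k-i},\qquad s_i:=\lambda\bigl((i+1)g_{i+1}-ig_i\bigr).
\]
Here $\sum_is_i=0$ and $s_k\sim-(\sigma-1)\lambda g_k$. Splitting the sum at $k/2$ and using dominated convergence, we find that it is asymptotic to~$s_k$. So $\pi_{k+1}/\pi_k=1-(\sigma+o(1))/k$, and \eqref{REG} holds for any $\gamma\in(1,\sigma)$.

If $g_1=0$, then \eqref{LOW} with $k=1$ rules out the conclusion of Theorem~2. So, for laws of types (a)--(c), that conclusion holds if and only if $g_1>0$. As examples of Theorem~3, one has $\kappa=2\lambda$ when all clusters have size~$2$, and $\kappa=2\lambda e^{-\lambda}$ whenever $g_1=0$ and $g_2g_3>0$.

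\medskip\noindent{\bf Remark~2} Apart from~\cite{BN}, the nearest results known to us are of two kinds. Kupsa and Lacroix~\cite{KL} realize prescribed limit laws of hitting times in ergodic systems, but without rates and without requiring the target sets to be nested. Moran~\cite{Mo} constructed a non-Poisson process on the line with exactly Poisson counts on intervals, so it is classical that such counts do not determine the process. The idea of letting large clusters appear only at large heights, which is behind our choices of $p_i(y)$, comes from~\cite{Sm,BN}.

The sequences in Theorems 2 and~3 are built for one value of $\lambda$ and for the window $(0,1]$. Theorem~1 shows that the whole process $N_n$ cannot be accelerated in the same way. We do not know whether \eqref{REG} can be dropped from Theorem~2.

\end{document}
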